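\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Critical Terminal States and the Spectrum of the Value Function in Linear-Quadratic Control of Mean-Field Backward Stochastic Differential Equations with Jumps}
\author{Claude}
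\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The optimal cost of a linear-quadratic (LQ) problem for a mean-field backward stochastic differential equation (MF-BSDE) with jumps is a quadratic form in the terminal state. We ask which terminal states of unit norm are cheapest, most expensive, or critical for this form. The coefficients are deterministic, bounded and merely measurable. The weights are nonnegative, and uniformly positive on the control and the martingale integrands. Firstly, we obtain the spectrum of the form from the two Riccati equations, solved from a complex terminal value. Secondly, if the noise coefficients are nondegenerate and the means of the integrands carry no separate weight, we determine the form up to unitary equivalence. Its singular spectrum then has multiplicity at most the state dimension. Thirdly, for nondegenerate scalar problems without mean-field terms, we find all operators that occur. They have at most one eigenvalue, which is simple, and no singular continuous spectrum. Their absolutely continuous parts live exactly on the positivity sets of nonzero nonnegative $H^{1/2}$ functions with compact support in $(0,\infty)$.
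\end{abstract}

\section{Introduction}

LQ control of backward stochastic differential equations goes back to Lim and Zhou \cite{LZ}. After the work of Yong \cite{Y} on forward mean-field systems, Li, Sun and Xiong \cite{LSX} solved the backward mean-field problem by means of two Riccati equations. In 2016, Tang and Meng \cite{TM} added Poisson jumps. Later work treats random coefficients \cite{SW,XXY} and indefinite weights \cite{SWX}. In these papers the terminal state $\xi$ is given, and one looks for the optimal control and its cost $V(\xi)$.

Here we let $\xi$ vary. We have $V(\xi)=\langle\V\xi,\xi\rangle$ for a bounded self-adjoint operator $\V$ on the infinite-dimensional space of terminal states. The ends of its spectrum are the best constants in $c_-\E|\xi|^2\le V(\xi)\le c_+\E|\xi|^2$. Its eigenvectors are the critical points of $V(\xi)/\E|\xi|^2$. To our knowledge the spectral decomposition of $\V$ has not been studied, even without jumps or mean-field terms. We show that, although no regularity in time is assumed, a nondegenerate problem has very few critical terminal states.

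The closest work in control theory is that of Peng \cite{P}, continued in \cite{JW,CHW}. It finds eigenvalues of stochastic Hamiltonian systems from blow-up times of real Riccati equations, with the spectral parameter in the coefficients. Our parameter is complex and sits in the terminal condition, and we also have to control continuous spectrum.

Our starting point is the jump term $\int_E D(PN_2+I)^{-1}PD^\top\nu(de)$ in the Riccati equation of \cite{TM}. It is a Nevanlinna integral in $P$, and in dimension one it makes that equation a chordal Loewner equation driven by a measure. The link between Loewner equations and Cauchy transforms is due to Bauer \cite{B}. Operators whose vacuum distributions form Loewner chains are known in monotone probability; see Muraki \cite{M}, Franz, Hasebe and Schlei\ss inger \cite{FHS}, and Jekel \cite{J}. A vacuum distribution describes only one cyclic subspace. The main step of this paper is a unique continuation lemma, which shows that in the nondegenerate case no singular spectrum lies outside the subspace generated by the initial state.

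Section 2 states the problem and the two assumptions. Section 3 identifies the complex Riccati solutions with compressed resolvents. In Section 4 we locate the spectrum under Assumption \ref{A1} (Theorem \ref{spec}). Under both assumptions we then find the unitary equivalence class of $\V$ (Theorem \ref{main}). In Section 5 we characterize the value operators of scalar problems that satisfy both assumptions and have no mean-field terms (Theorem \ref{class}). We close with examples showing what fails without these restrictions.

\section{Notations and Formulation of Problem}

\subsection{Notations}

Fix $T>0$. The filtration $\{\mathscr F_s\}$ is the completed natural filtration of a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure. The latter has finite intensity on a standard Borel space $E_0$. Either noise may be absent, but not both. Put $E=\{1,\dots,d\}\sqcup E_0$. Let $\nu$ be counting measure on the first part and the jump intensity on the second. Let $M(ds,de)$ be $dW_e(s)$ on the first part and the compensated Poisson measure on the second.

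\begin{itemize}
\item $x^\circ=x-\E x$. For a pair of coefficients $A,\bar A$ we write $\hat A=A+\bar A$.
\item $\mathbb S^n_+$: the real nonnegative definite matrices. $\C_+$: the open upper half-plane. For a matrix $X$, $\im X=(X-X^*)/2i$.
\item A compactly supported nonnegative scalar or matrix measure $\rho$ \emph{represents} $f$ if $f(z)-\int(\lambda-z)^{-1}\rho(d\lambda)$ is constant on $\C_+$. Its singular part is $\rho_{\rm s}$.
\item $\Lambda_\rho$ and $\Lambda_S^\infty$: multiplication by $\lambda$ on $L^2(\rho)$ and on $L^2(S,d\lambda;\ell^2)$. The sign $\cong$ means unitary equivalence.
\item $H^{1/2}$: the real $f\in L^2(\R)$ with $\mathcal E(f,f)<\infty$, where
\[
\mathcal E(f,g)=\frac1{2\pi}\iint\frac{(f(x)-f(y))(g(x)-g(y))}{(x-y)^2}\,dx\,dy .
\]
This is the form of $(-\Delta)^{1/2}$, and $\mathcal E(f,f)$ is the Dirichlet integral of the Poisson extension of $f$.
\item $L$: a finite constant, independent of the spectral parameter, which may change from line to line.
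\end{itemize}

If two bounded self-adjoint operators differ by a trace class operator, they have the same essential spectrum (Weyl) and unitarily equivalent absolutely continuous parts (Kato--Rosenblum); see \cite{K}.

\subsection{Formulation of Problem}

We take the problem of \cite{TM} with initial time $0$. Our $R,D,N$ collect their $(Z,R)$, $(C,D)$, $(N_1,N_2)$, and our $G$ is their $G+\bar G$. For $\xi\in L^2(\mathscr F_T;\R^n)$ and a predictable square integrable control $u$, the state solves
\begin{equation}\label{state}
dY=\Big\{AY^\circ+\hat A\E Y+Bu^\circ+\hat B\E u+\int_E(DR^\circ+\hat D\E R)\,d\nu\Big\}ds+\int_E R\,M(ds,de),\quad Y(T)=\xi .
\end{equation}
The cost is
\begin{align*}
J(\xi;u)=\langle GY(0),Y(0)\rangle+\E\int_0^T\Big\{&\langle QY^\circ,Y^\circ\rangle+\langle\hat Q\E Y,\E Y\rangle+\langle N_3u^\circ,u^\circ\rangle+\langle\hat N_3\E u,\E u\rangle\\
&+\int_E\big(\langle NR^\circ,R^\circ\rangle+\langle\hat N\E R,\E R\rangle\big)d\nu\Big\}ds .
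\end{align*}
The matrices $D,\bar D,N,\bar N$ depend on $(s,e)$, the matrix $G$ is constant, and the others depend on $s$. There are \emph{no mean-field terms} if all barred coefficients vanish.

\begin{ass}\label{A1}
All coefficients are real, deterministic, bounded and Borel. The weights are symmetric, $G,Q,\hat Q\ge0$, and $N,\hat N,N_3,\hat N_3\ge\delta I$ for some $\delta>0$.
\end{ass}

This assumption is in force throughout. Compared with \cite{TM}, it adds boundedness in $e$ and the lower bound on $N,\hat N$. The next assumption is used only where stated.

\begin{ass}\label{A2}
$\bar N=0$, and there is $c>0$ such that, for all $s$ and all bounded Borel maps $\Gamma:\mathbb S^n_+\to\mathbb S^n_+$,
\begin{equation}\label{flat}
\int_E D\,\Gamma(N)\,D^\top d\nu\ \ge\ c\Big(\int_E\tr\Gamma(N)\,d\nu\Big)I .
\end{equation}
\end{ass}

For $n=1$, \eqref{flat} holds if $|D|$ is bounded away from zero. For general $n$ it holds, for instance, if $N=N(s)$, $D=D(e)$ and the essential range of $D$ spans $\R^{n\times n}$. For $n\ge2$ it needs several sources of noise, which jumps can supply. It is modelled on the flatness condition for the matrix Dyson equation \cite{AEK}. It places no restriction on $\bar A,\bar B,\bar D,\bar Q,\bar N_3$.

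By \cite[Theorems 4.1 and 4.2]{TM}, the optimal control exists, is unique, and is characterized by the Hamilton system formed by \eqref{state} and
\begin{equation}\label{ham}
\begin{cases}
dk=-\big(A^\top k^\circ+QY^\circ+\hat A^\top\E k+\hat Q\E Y\big)ds-\int_E\ell\,M(ds,de),\quad k(0)=-GY(0),\\
\ell=D^\top k^\circ+NR^\circ+\hat D^\top\E k+\hat N\E R,\qquad u=-N_3^{-1}B^\top k^\circ-\hat N_3^{-1}\hat B^\top\E k .
\end{cases}
\end{equation}
Left limits are understood in the second line. It\^o's formula gives
\begin{equation}\label{value}
V(\xi):=\min_uJ(\xi;u)=-\E\langle k(T),\xi\rangle=\langle\V\xi,\xi\rangle ,
\end{equation}
where $\V$ is bounded, self-adjoint and nonnegative. We extend $\V$ to $L^2(\mathscr F_T;\C^n)$ and call it the \emph{value operator}. Its eigenvectors are the \emph{critical terminal states}.

\begin{pro}
Find the spectrum, the critical terminal states and the unitary equivalence class of $\V$. Which operators arise in this way?
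\end{pro}

\section{Riccati Equations with Complex Terminal Values}

For $K\in\mathbb S^n_+$ put $m_K(P)=(I+PK)^{-1}P$. The Riccati equations of \cite{TM} are
\begin{equation}\label{ric}
\begin{aligned}
\dot P&=AP+PA^\top+PQP-BN_3^{-1}B^\top-\int_ED\,m_N(P)D^\top d\nu,\\
\dot\Pi&=\hat A\Pi+\Pi\hat A^\top+\Pi\hat Q\Pi-\hat B\hat N_3^{-1}\hat B^\top-\int_E\hat D\,m_{\hat N}(P)\hat D^\top d\nu .
\end{aligned}
\end{equation}
Let $(P_0,\Pi_0)$ be the solution with zero terminal values, as in \cite{LSX,TM}. It exists on $[0,T]$ with values in $\mathbb S^n_+$, because this cone is invariant in reversed time and $0\le m_K(P)\le P$ on it.

We first remove the control. The primed state equation below is the auxiliary MF-BSDE of \cite{LSX,TM}.

\begin{lem}\label{reduce}
Keep $Q,\hat Q$, set $B'=\hat B'=0$, and put
\begin{gather*}
A'=A+P_0Q,\qquad \hat A'=\hat A+\Pi_0\hat Q,\qquad G'=G(I+\Pi_0(0)G)^{-1},\\
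D'=D(I+P_0N)^{-1},\quad N'=N(I+P_0N)^{-1},\quad \hat D'=\hat D(I+P_0\hat N)^{-1},\quad \hat N'=\hat N(I+P_0\hat N)^{-1}.
\end{gather*}
The primed problem has the same value operator. A pair $(P,\Pi)$ solves \eqref{ric} if and only if $(P-P_0,\Pi-\Pi_0)$ solves the primed equations. Each of the two assumptions, and the absence of mean-field terms, passes to the primed problem.
\end{lem}

\begin{proof}
Let $(Y',R',k,\ell)$ solve the primed Hamilton system. Define $u$ by \eqref{ham}, and set
\[
Y=Y'+P_0k^\circ+\Pi_0\E k,\qquad R=R'-P_0\ell .
\]
From $(I+NP_0)\ell^\circ=D^\top k^\circ+N(R')^\circ$ we get
\[
\ell^\circ=D^\top k^\circ+NR^\circ,\qquad R^\circ=(I+P_0N)^{-1}\big((R')^\circ-P_0D^\top k^\circ\big).
\]
Also $(A')^\top k^\circ+Q(Y')^\circ=A^\top k^\circ+QY^\circ$. By \eqref{ric}, the drift of $Y^\circ$ is
\[
A'(Y')^\circ+\int_ED'(R')^\circ d\nu+\dot P_0k^\circ-P_0(A^\top k^\circ+QY^\circ)=AY^\circ+Bu^\circ+\int_EDR^\circ d\nu .
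\]
The means are treated in the same way, using the equation for $\Pi_0$. Finally $Y(T)=\xi$ and
\begin{equation}\label{init}
Y(0)=(I+\Pi_0(0)G)^{-1}Y'(0),
\end{equation}
so $k(0)=-GY(0)$. Thus both Hamilton systems have the same $k$, and \eqref{value} gives the first claim.

For $K'=K(I+P_0K)^{-1}$ and $P=P_0+P'$ we have $I+PK=(I+P'K')(I+P_0K)$. Hence
\begin{equation}\label{cong}
m_K(P)=m_K(P_0)+(I+P_0K)^{-1}m_{K'}(P')(I+KP_0)^{-1},
\end{equation}
which gives the second claim. For the last claim, note that $N'=(N^{-1}+P_0)^{-1}$ and apply \eqref{flat} to the map $N\mapsto(I+P_0N)^{-1}\Gamma(N')(I+NP_0)^{-1}$. Without mean-field terms we have $\Pi_0=P_0$.
\end{proof}

Suppose now that $B=\hat B=0$. Let $\mathcal H_s$ be the space of square integrable $\C^n$-valued variables that depend only on the noise increments on $(s,T]$. Let $\hat\V_{s,K}$ be the value operator on $\mathcal H_s$ of the problem on $[s,T]$ with initial weight $K$. Define $\hat\Theta_s:\C^n\to\mathcal H_s$ by $\hat\Theta_s^*\xi=Y(s)$. Then
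\[
\V=\hat\V_{0,G},\qquad \hat\V_{s,K}=\hat\V_{s,0}+\hat\Theta_sK\hat\Theta_s^* .
\]
The operators $\hat\V_{s,0}$ and $\hat\Theta_s$ are bounded uniformly in $s$. The map $\hat\Theta_s$ is injective, since $\hat\Theta_s^*$ is invertible on constants. We write $\V_{s,K}$ and $\Theta_s$ for the same objects with all barred coefficients set to zero. This is a special case, so every statement about hatted objects remains true when the hats are erased.

The Wiener--It\^o expansion \cite{I} identifies $\xi\in\mathcal H_s$ isometrically with a kernel $\xi(\sigma)$. Here $\sigma$ runs over finite words $(r_1,e_1)\cdots(r_j,e_j)$ with $s<r_1<\dots<r_j<T$. Splitting off the first letter gives
\[
\mathcal H_s=\C^n\oplus\int^\oplus_{(s,T)\times E}\mathcal H_r\,dr\,\nu(de),\qquad \xi=\big(\E\xi,(\xi_{r,e})\big).
\]
This is a continuous version of splitting a tree into a path and its branches; compare \cite{NS}. Put
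\[
\hat\D_s=\int^\oplus_{(s,T)\times E}\V_{r,\hat N(r,e)}\,dr\,\nu(de).
\]

\begin{lem}\label{tree}
Let $B=\hat B=0$ and $\xi\in\mathcal H_s$. The mean path $y=\E Y$ solves
\begin{equation}\label{mean}
\dot y(r)=\hat Ay(r)+\int_E\hat D\,\Theta_r^*\xi_{r,e}\,\nu(de),\qquad y(T)=\E\xi .
\end{equation}
Given $a\in\C^n$, let $\dot p=-\hat A^\top p-\hat Qy$ with $p(s)=a-Ky(s)$. Then
\begin{equation}\label{action}
\hat\V_{s,K}\xi-\hat\Theta_sa=\Big(-p(T),\ \big(\V_{r,\hat N(r,e)}\xi_{r,e}+\Theta_r\hat D^\top p(r)\big)\Big).
\end{equation}
Moreover, $\hat\V_{s,K}-(0\oplus\hat\D_s)$ is of trace class.
\end{lem}

\begin{proof}
Let $y(t;\sigma)$ be the kernel of $Y(t)$. It vanishes when $t$ precedes the last time in $\sigma$. Equation \eqref{state} says that the kernel of $R(t,e)$ at $\sigma$ is the starting value $y(t;\sigma(t,e))$, and that after the last time in $\sigma$,
\[
\partial_ty(t;\sigma)=Ay(t;\sigma)+\int_ED\,y\big(t;\sigma(t,e)\big)\nu(de),\qquad y(T;\sigma)=\xi(\sigma).
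\]
For the empty word, $A,D$ are replaced by $\hat A,\hat D$.

The equations for the words with first letter $(r,e)$ are those of the BSDE on $[r,T]$ with no mean-field terms and terminal value $\xi_{r,e}$. Hence $\E R(r,e)=\Theta_r^*\xi_{r,e}$, which proves \eqref{mean}. By Parseval's identity,
\[
\langle\hat\V_{s,K}\xi,\xi\rangle=\langle Ky(s),y(s)\rangle+\int_s^T\langle\hat Qy,y\rangle dr+\langle(0\oplus\hat\D_s)\xi,\xi\rangle .
\]
Let $\tilde\xi$ be another vector, with mean path $\tilde y$. Integrating the derivative of $\langle p,\tilde y\rangle$ gives
\[
\langle Ky(s)-a,\tilde y(s)\rangle+\int_s^T\langle\hat Qy,\tilde y\rangle dr=-\langle p(T),\E\tilde\xi\rangle+\int_s^T\!\!\int_E\langle\Theta_r\hat D^\top p,\tilde\xi_{r,e}\rangle\,d\nu\,dr ,
\]
and \eqref{action} follows. The map $\xi\mapsto y$ is bounded into $C([s,T];\C^n)$, so it is Hilbert--Schmidt into $L^2$. This proves the last assertion.
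\end{proof}

\begin{thm}\label{weyl}
For $z\in\C_+$, the equations \eqref{ric} have a unique solution $P(s,z),\Pi(s,z)$ on $[0,T]$ with
\[
P(T,z)=\Pi(T,z)=-z^{-1}I .
\]
Both matrices are symmetric and have positive definite imaginary part. If $B=\hat B=0$, then for all $K\in\mathbb S^n_+$,
\begin{equation}\label{res}
m_K(P(s,z))=\Theta_s^*(\V_{s,K}-z)^{-1}\Theta_s,\qquad m_K(\Pi(s,z))=\hat\Theta_s^*(\hat\V_{s,K}-z)^{-1}\hat\Theta_s .
\end{equation}
\end{thm}

\begin{proof}
The equations are locally Lipschitz, which gives uniqueness. By Lemma \ref{reduce} we may take $B=\hat B=0$. Define $P,\Pi$ by \eqref{res} with $K=0$. They are symmetric because the operators are real. Their imaginary parts are positive definite because $\Theta_s,\hat\Theta_s$ are injective. The resolvent identity then gives \eqref{res} for all $K$.

Apply \eqref{action} with $K=0$ to $\xi=(\hat\V_{s,0}-z)^{-1}\hat\Theta_sa$. We obtain $\Theta_r^*\xi_{r,e}=-m_{\hat N}(P)\hat D^\top p(r)$, and hence
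\begin{equation}\label{lin}
\dot y=\hat Ay-\hat\Sigma p,\qquad \dot p=-\hat A^\top p-\hat Qy,\qquad \hat\Sigma:=\int_E\hat D\,m_{\hat N}(P)\hat D^\top d\nu ,
\end{equation}
with $y(T)=-p(T)/z$, $p(s)=a$ and $y(s)=\Pi(s,z)a$. Let $(\mathsf y,\mathsf p)$ be the matrix solution of \eqref{lin} with terminal value $(-I/z,I)$. Since $a$ is arbitrary, $\mathsf p(s)$ is invertible and $\Pi(s,z)=\mathsf y(s)\mathsf p(s)^{-1}$. Differentiating gives the second equation in \eqref{ric}. Erasing the hats gives the first.
\end{proof}

Our results are stated in terms of the measures $\kappa$, $\hat\kappa$ and $\rho$ that represent, respectively,
\begin{equation}\label{meas}
\int_0^T\!\!\int_E\tr m_{N}(P(r,z))\,d\nu\,dr,\qquad \int_0^T\!\!\int_E\tr m_{\hat N}(P(r,z))\,d\nu\,dr,\qquad m_G(\Pi(0,z)).
\end{equation}
They exist by \eqref{res} and \eqref{cong}. Passing to the primed problem changes $\kappa,\hat\kappa$ by densities bounded above and below, and changes $\rho$ by an invertible congruence. \emph{We may therefore assume $B=\hat B=0$ in the remaining proofs.} In that case
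\[
\hat\kappa(O)=\int_0^T\!\!\int_E\tr\big[\Theta_r^*1_O(\V_{r,\hat N(r,e)})\Theta_r\big]d\nu\,dr .
\]
We write $\kappa_t$ for the version of $\kappa$ in which $r$ runs over $(t,T)$ only.

\section{Spectrum of the Value Operator and Critical Terminal States}

\subsection{A bound on the spectral density}

The first lemma plays the part of the height bound for chordal Loewner hulls.

\begin{lem}\label{weg}
Under Assumption \ref{A2}, the measure $\kappa=\hat\kappa$ has a bounded density.
\end{lem}

\begin{proof}
Fix $z\in\C_+$ and put
\[
m(t,e)=\big(P(t,z)^{-1}+N(t,e)\big)^{-1},\qquad \gamma(t)=\int_E\tr\im m\,d\nu,\qquad h(t)=1+\int_E\|m\|\,d\nu .
\]
It suffices to bound $\int_0^T\gamma\,dt=\im\int(\lambda-z)^{-1}d\kappa$ independently of $z$. Note that $0\le\gamma\le nh$.

Consider \eqref{lin} without hats. Its coefficient matrix has norm at most $Lh$, and $\im\Sigma\ge c\gamma I$ by \eqref{flat}. For a solution with $y=Pp$ we have $\im(p^*y)\ge0$ and $\frac d{dt}\im(p^*y)=-p^*(\im\Sigma)p$. Thus
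\begin{equation}\label{flux}
c\int_t^T\gamma|p|^2dr\le\im\big(p(t)^*y(t)\big).
\end{equation}

Introduce the clock $\theta(t)=\int_0^th\,dr$ and the intervals $\Delta_t=\{r\in[t,T]:\theta(r)-\theta(t)\le c_0\}$. We claim that for a small $c_0>0$, independent of $z$,
\begin{equation}\label{clock}
h(t)\int_{\Delta_t}\gamma\,dr\le L .
\end{equation}
Put $\eps=\nu(E)/(h(t)-1)$. If $\eps>\delta/2$, then $h(t)\le L$, and the claim follows from $\int_{\Delta_t}\gamma\le nc_0$.

Suppose $\eps\le\delta/2$. Choose $e$ with $\|m(t,e)\|\ge1/\eps$. There is a unit vector $y(t)$ such that $p(t)=P(t,z)^{-1}y(t)$ satisfies $|p(t)+N(t,e)y(t)|\le\eps$. Then
\[
\delta/2\le|p(t)|\le L,\qquad \im\big(p(t)^*y(t)\big)\le\eps .
\]
By Gronwall's inequality, the solution with these values at $t$ moves by at most $L(e^{Lc_0}-1)$ on $\Delta_t$. For small $c_0$ it therefore has $|p|\ge\delta/4$ there. Now \eqref{flux} gives $\int_{\Delta_t}\gamma\le L\eps$. Since $h(t)\eps\le\nu(E)+\delta/2$, this proves \eqref{clock}.

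Integrate \eqref{clock} in $t$. By Fubini's theorem,
\[
\int_0^T\gamma(r)\min\{c_0,\theta(r)\}\,dr\le LT .
\]
The integral of $\gamma$ over $\{\theta<c_0\}$ is at most $nc_0$. Hence $\int_0^T\gamma\le LT/c_0+nc_0$.
\end{proof}

Under Assumption \ref{A2} we define, up to a null set,
\begin{equation}\label{S}
S=\{\lambda\in\R:\ d\kappa/d\lambda>0\}.
\end{equation}

\subsection{Unique continuation from the initial state}

Let $B=\hat B=0$. For $\T=\hat\V_{s,K}$, let $\mathcal C(\T)$ be the smallest closed $\T$-invariant subspace containing the range of $\hat\Theta_s$. For $\T=\V_{s,K}$ use $\Theta_s$ instead. By \eqref{res}, the restriction of $\V$ to $\mathcal C(\V)$ is equivalent to $\Lambda_\rho$. For a Borel set $O\subset\R$ put
\[
\mathcal M_O(\T)=\operatorname{ran}1_O(\T)\cap\mathcal C(\T)^\perp .
\]
This subspace reduces $\T$, and its elements have $y(s)=0$.

\begin{lem}\label{uc}
Let $\kappa(O)=\hat\kappa(O)=0$. Suppose that $O$ is open or that Assumption \ref{A2} holds. Then $\mathcal M_O(\T)=\{0\}$ for every $\T=\hat\V_{s,K}$ and every $\T=\V_{s,K}$. Moreover, $1_O(\hat\D_0)=0$.
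\end{lem}

\begin{proof}
Write $\mathcal M=\mathcal M_O(\T)$. Steps 1 and 2 show that every element of $\mathcal M$ has zero mean path. It is enough to do this for $\T=\hat\V_{s,K}$.

\emph{Step 1: a Volterra equation.} Suppose that the mean paths of all elements of $\mathcal M$ vanish on $[s,t_0]$. This holds for $t_0=s$. We show that they vanish on $\Delta=[t_0,t_0+\tau]\subset[s,T]$ whenever $\tau$ is below a threshold independent of $t_0$.

Let $\dot{\mathsf U}=\hat A\mathsf U$ with $\mathsf U(0)=I$. Replace $y,p,\hat D,\hat Q$ by $\mathsf U^{-1}y$, $\mathsf U^\top p$, $\mathsf U^{-1}\hat D$, $\mathsf U^\top\hat Q\mathsf U$. This removes $\hat A$ from the differential equations of Lemma \ref{tree}.

Fix $\xi\in\mathcal M$, with mean path $y$. For nonreal $z$, let $y_z,p_z$ be the functions of Lemma \ref{tree}, with $a=0$, for the vector $(\T-z)^{-1}\xi\in\mathcal M$. Both vanish at $t_0$. By \eqref{mean} and \eqref{action},
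\begin{equation}\label{sys}
\dot y_z=-\dot Xp_z+\dot\Psi,\qquad \dot p_z=-\hat Qy_z ,
\end{equation}
where
\begin{align*}
X(t,z)&=\int_{t_0}^t\!\int_E\hat D\,\Theta_r^*(\V_{r,\hat N}-z)^{-1}\Theta_r\hat D^\top d\nu\,dr,\\
\Psi(t,z)&=\int_{t_0}^t\!\int_E\hat D\,\Theta_r^*(\V_{r,\hat N}-z)^{-1}\xi_{r,e}\,d\nu\,dr .
\end{align*}
Equivalently,
\[
y_z(t)=\Psi(t,z)+\int_{t_0}^t\big(X(t,z)-X(r,z)\big)\hat Q(r)y_z(r)\,dr .
\]
A Volterra operator with square integrable kernel is quasinilpotent. So $y_z\in L^2(\Delta)$ is a continuous function of the pair $(X,\Psi)\in L^2(\Delta)$.

For $\psi\in L^2(\Delta;\C^n)$, the spectral theorem gives
\[
\langle y_z,\psi\rangle=\int\frac{\omega(d\lambda)}{\lambda-z},
\]
where $\omega$ is a complex measure carried by $O$, with total mass $\langle y,\psi\rangle$. We must show that $\omega=0$.

The functions $X(t,\cdot)$ and $\Psi(t,\cdot)$ are Cauchy transforms of measures $\alpha_t$ and $\beta_t$. By the Cauchy--Schwarz inequality, for bounded Borel $f$,
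\begin{equation}\label{dom}
\Big|\int f\,d\alpha_t\Big|\le L\|f\|_{L^1(\hat\kappa)},\qquad \Big|\int f\,d\beta_t\Big|\le L\|\xi\|\,\|f\|_{L^2(\hat\kappa)} .
\end{equation}
If $O$ is open, then $X$ and $\Psi$ extend continuously across $O$, and so does $y_z$. Stieltjes inversion gives $\omega=0$.

\emph{Step 2: the case of Assumption \ref{A2}.} By \eqref{dom} and Lemma \ref{weg}, the measures $\alpha_t,\beta_t$ have densities that vanish off the bounded set $S$. Uniformly in $t$, the first is bounded in $L^\infty$ and the second in $L^2$. This does not make $X$ bounded, so we need an estimate whose exponent is only linear in $X$. Put
\[
q=\sup\|\hat Q\|,\qquad b(z)=1+\Big(\frac1\tau\int_\Delta\|X(t,z)\|^2dt\Big)^{1/2},\qquad g(t)=1+\frac{\|X(t,z)\|}{b(z)} .
\]
Then $\|g\|_{L^2(\Delta)}\le2\sqrt\tau$. By \eqref{sys}, the function $w=y_z+Xp_z-\Psi$ satisfies $\dot w=-X\hat Qy_z$. For $\phi=|w|+b|p_z|$ we get
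\[
|y_z|\le g\phi+|\Psi|,\qquad \dot\phi\le qb\,g\,(g\phi+|\Psi|),\qquad \phi(t_0)=0 .
\]
Gronwall's inequality gives $\phi\le2qb\sqrt\tau\,e^{4qb\tau}\|\Psi\|_{L^2(\Delta)}$. Since $1+xe^x\le e^{2x}$ for $x\ge0$,
\begin{equation}\label{growth}
\|y_z\|_{L^2(\Delta)}\le e^{8q\tau b(z)}\|\Psi(\cdot,z)\|_{L^2(\Delta)} .
\end{equation}

We now work on the lines $z=\lambda\pm i\eps$, and all bounds are uniform in $\eps>0$. By M.~Riesz's theorem, the Cauchy transform has norm at most $Lj$ on $L^j(\R)$ for $j\ge2$. So the last factor in \eqref{growth} is bounded in $L^2(d\lambda)$. By Minkowski's inequality we also have $\|b-1\|_{L^j(d\lambda)}\le L_1j$, with $L_1$ independent of $\xi,t_0,\tau$.

Take $\tau$ so small that $48\,e\,qL_1\tau<1$. Expanding the exponential shows that $e^{8q\tau b}$ is bounded in $L^6_{\rm loc}(d\lambda)$. By H\"older's inequality, $\langle y_z,\psi\rangle$ is bounded in $L^{3/2}_{\rm loc}(d\lambda)$. The same then holds for the Poisson integrals of $\omega$, so $\omega$ is absolutely continuous.

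As $\eps\downarrow0$, the pairs $(X,\Psi)(\cdot,\lambda\pm i\eps)$ converge in $L^2(\Delta\times\R)$. Along a subsequence they converge in $L^2(\Delta)$ for a.e.\ $\lambda$. The upper and lower limits agree for a.e.\ $\lambda\notin S$, because the densities vanish there. By Step 1 the two limits of $y_z$ agree too. Hence the density of $\omega$ vanishes off $S$, that is, $\omega\ll\kappa$. As $\omega$ is carried by $O$, it is zero.

\emph{Step 3: induction on the chaos order.} Every $\xi\in\mathcal M$ now has $y=p=0$ on $[s,T]$. In particular $\E\xi=0$. By \eqref{action}, $\T$ agrees with $0\oplus\hat\D_s$ on the invariant subspace $\mathcal M$. So the spectral projections of these two operators agree on $\mathcal M$, and
\[
\xi_{r,e}=1_O(\V_{r,\hat N(r,e)})\,\xi_{r,e}\quad\text{for a.e. }(r,e).
\]
Since $\hat\kappa(O)=0$, this projection annihilates $\mathcal C(\V_{r,\hat N(r,e)})$ for a.e.\ $(r,e)$. Thus $\xi_{r,e}\in\mathcal M_O(\V_{r,\hat N(r,e)})$. The same holds without hats.

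Consequently, if the kernels of order $j$ vanish on all the spaces $\mathcal M_O(\T)$, so do those of order $j+1$. Those of order $0$ vanish, so all these spaces are trivial. Finally, for a.e.\ $(r,e)$ the projection $1_O(\V_{r,\hat N(r,e)})$ vanishes both on $\mathcal C(\V_{r,\hat N(r,e)})$ and on its complement. Hence $1_O(\hat\D_0)=0$.
\end{proof}

\subsection{Representation of the value operator}

\begin{thm}\label{spec}
Let Assumption \ref{A1} hold, and let $\kappa,\hat\kappa,\rho$ be given by \eqref{meas}. Then
\[
\sigma_{\rm ess}(\V)=\supp(\kappa+\hat\kappa),\qquad \sigma(\V)=\supp(\kappa+\hat\kappa)\cup\supp\rho .
\]
\end{thm}

\begin{proof}
A direct integral over a nonatomic space has no nonzero spectral projection of finite rank. So Lemma \ref{tree} and Weyl's theorem give $\sigma_{\rm ess}(\V)=\sigma(\hat\D_0)$, and this set contains $\supp\hat\kappa$. In the same way $\sigma(\V_{r,K})\supset\supp\kappa_t$ for all $K$ and all $r<t$. Hence $\sigma(\hat\D_0)$ contains $\supp\kappa_t$ for every $t>0$, and therefore contains $\supp\kappa$.

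Now apply Lemma \ref{uc} to the complement $O$ of $\supp(\kappa+\hat\kappa)$. It shows that $\sigma(\hat\D_0)$ misses $O$. It also shows that the range of $1_O(\V)$ lies in $\mathcal C(\V)$, where $\V\cong\Lambda_\rho$.
\end{proof}

In the nondegenerate case the two Riccati equations have separate roles: $P$ gives the absolutely continuous part of $\V$, and $\Pi$ gives the singular part.

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\rho$ and $S$ be given by \eqref{meas} and \eqref{S}. Then
\[
\V\cong\Lambda_S^\infty\oplus\Lambda_{\rho_{\rm s}} .
\]
In particular, the singular spectrum of $\V$ has multiplicity at most $n$. A critical terminal state is determined by its eigenvalue and its optimal initial state $Y(0)$.
\end{thm}

\begin{proof}
By Lemma \ref{weg}, Lemma \ref{uc} applies to every Lebesgue null set. So the singular subspace of $\V$ lies in $\mathcal C(\V)$, and the singular part of $\V$ is $\Lambda_{\rho_{\rm s}}$. An eigenvector with $Y(0)=0$ is orthogonal to $\mathcal C(\V)$, so it is zero. By \eqref{init}, this conclusion is unaffected by the removal of the control.

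By the Kato--Rosenblum theorem it remains to show that $\hat\D_0\cong\Lambda_S^\infty$. Lemma \ref{uc} shows that all spectral measures of $\hat\D_0=\D_0$ are absolutely continuous with respect to $\kappa$.

To find the multiplicity, fix $t\in(0,T)$ and an interval $\Delta\subset(0,t)$. Let $\D_\Delta$ be the summand of $\D_0$ over $\Delta\times E$. Suppose that $\kappa_t(O)>0$, and let $r\in\Delta$. The measure $\kappa_r\ge\kappa_t$ is absolutely continuous and is a sum of $n$ spectral measures of $\D_r$. By Lemma \ref{tree} and the Kato--Rosenblum theorem, $1_O(\V_{r,K})\ne0$ for every $K$. Thus $1_O(\D_\Delta)\ne0$.

It follows that $\D_\Delta$ contains a copy of $\Lambda_{\kappa_t}$. There are infinitely many disjoint choices of $\Delta$, so $\D_0$ has infinite multiplicity $\kappa_t$-a.e. Letting $t\downarrow0$ finishes the proof.
\end{proof}

\section{The Scalar Case, Loewner Equations and the Inverse Problem}

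\subsection{Univalent Cauchy transforms}

The first lemma is a special case of the results of Nieminen and Saksman \cite{NiS}. We include a short proof along their lines.

\begin{lem}\label{atom}
Let $\varrho$ be a finite positive measure with compact support. If $g(z)=\int(\lambda-z)^{-1}d\varrho$ is injective on $\C_+$, then $\varrho_{\rm s}$ is zero or a single atom.
\end{lem}

\begin{proof}
For $t>0$ the function $(g-it)/(g+it)$ is bounded and univalent. It has at most one zero $z_t$, and a univalent function has no singular inner factor \cite[Theorem 3.17]{Du}. So $w_t=\frac t2\log|(g+it)/(g-it)|$ satisfies
\begin{equation}\label{green}
w_t(z)=\frac t2\log\Big|\frac{z-\bar z_t}{z-z_t}\Big|+\big(\text{Poisson integral of }w_t|_\R\big)(z).
\end{equation}
The first term is absent if there is no zero.

As $t\to\infty$, $w_t\to\im g$ on $\C_+$ and a.e.\ on $\R$. Let $v=\im g(\cdot+i0)\in L^1(\R)$. On $\R$ we have $0\le w_t\le\frac t2\log\frac{t+v}{|t-v|}$. Hence, where $v>0$,
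\[
\frac1j\int_j^{2j}w_t\,dt\le v\int_{j/v}^{2j/v}\log\frac{x+1}{|x-1|}\,dx\le Lv .
\]
By dominated convergence, $j^{-1}\int_j^{2j}\|w_t-v\|_{L^1}dt\to0$. Along some sequence $t\to\infty$, the first term of \eqref{green} therefore tends to $\int\im z\,|\lambda-z|^{-2}\varrho_{\rm s}(d\lambda)$.

If $\varrho_{\rm s}\ne0$, the zeros $z_t$ eventually exist along this sequence. Since $g(z_t)=it$, a subsequence converges to some $\lambda_0\in\supp\varrho$. The first term of \eqref{green} is then $(1+o(1))\,t\,\im z_t\,\im z\,|\lambda_0-z|^{-2}$. So $\varrho_{\rm s}$ is a multiple of the point mass at $\lambda_0$.
\end{proof}

The second lemma uses the torsion function of a quasi-open set, a standard device in shape optimization \cite{BB}.

\begin{lem}\label{torsion}
Let $0\le\psi\in H^{1/2}$ have compact support. There is $0\le v\in H^{1/2}$ such that $\{v>0\}=\{\psi>0\}$ a.e.\ and $h(z)=\frac1\pi\int\frac{v(\lambda)}{\lambda-z}d\lambda$ satisfies $\re h'\ge-1$ on $\C_+$.
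\end{lem}

\begin{proof}
Let $\mathcal K$ consist of the functions in $H^{1/2}$ that vanish a.e.\ off $\{\psi>0\}$. This set is bounded, so $(\mathcal K,\mathcal E)$ is a Hilbert space embedded in $L^1$. Let $v$ be the minimizer of $\mathcal J(f)=\frac12\mathcal E(f,f)-\int f$ over $\mathcal K$. Then $\mathcal E(v,f)=\int f$ for $f\in\mathcal K$. Since $\mathcal J(f^+)\le\mathcal J(f)$, we have $v\ge0$.

Let $0\le\phi\in H^{1/2}\cap L^1$ and $t>0$. Then $(v-t\phi)^+\in\mathcal K$, so $\mathcal J(v)\le\mathcal J(v-t\phi)$. Letting $t\downarrow0$ gives $\mathcal E(v,\phi)\le\int\phi$. If $\phi$ is the Poisson kernel at $z$, then $\re h'(z)=-\mathcal E(v,\phi)\ge-1$.

Finally put $\psi_j=(\psi-jv)^+\in\mathcal K$. Using $\mathcal E(f,f^+)\ge\mathcal E(f^+,f^+)$, we find
\[
\int_{\{v=0\}}\psi\le\int\psi_j=\mathcal E(v,\psi_j)\le\frac{\mathcal E(\psi,\psi_j)-\mathcal E(\psi_j,\psi_j)}j\le\frac{\mathcal E(\psi,\psi)}{4j}.
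\]
Letting $j\to\infty$ shows that $v>0$ a.e.\ on $\{\psi>0\}$.
\end{proof}

\subsection{Characterization of value operators}

\begin{thm}\label{class}
For a bounded self-adjoint operator $\T$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\T$ is unitarily equivalent to the value operator of a problem with $n=1$ and no mean-field terms that satisfies Assumptions \ref{A1} and \ref{A2}.
\item[(ii)] $\T\cong\Lambda_S^\infty$ or $\T\cong\Lambda_S^\infty\oplus\lambda_0$. Here $\lambda_0\ge0$ acts on a one-dimensional space, and $S=\{\psi>0\}$ for a nonzero $\psi\ge0$ in $H^{1/2}$ with compact support in $(0,\infty)$.
\end{enumerate}
Every operator in {\rm(ii)} is realized, for any $T>0$, with pure jump noise on $E=[0,1]$.
\end{thm}

In particular, such a problem has at most one critical direction. A cheapest and a most expensive terminal state never both exist.

\begin{proof}
For $n=1$, $B=0$ and no mean-field terms, put $F=-1/P$. Then $m_K(P)=(K-F)^{-1}$, and \eqref{ric} becomes
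\begin{equation}\label{loew}
-\dot F=\Big(2A-\int_ED^2d\nu\Big)F-Q-\int_ED^2N\,d\nu+\int_E\frac{D^2N^2}{N-F}\,d\nu,\qquad F(T,z)=z .
\end{equation}
Apart from its affine part, this is the chordal Loewner equation.

\emph{(i) implies (ii).} Distinct solutions of \eqref{loew} in $\C_+$ cannot meet, so $F(0,\cdot)$ is injective. The Cauchy transform of $\rho$ is $(G-F(0,\cdot))^{-1}$, which is then injective too. By Lemma \ref{atom} and Theorem \ref{main}, $\V$ has one of the two stated forms, with $S$ given by \eqref{S}. It remains to describe $S$.

Solving \eqref{state} forward from time $r$ gives $\E|\xi|^2\le L\big(|Y(r)|^2+\E\int_r^T\!\int_E|R|^2\big)$. So the operators $\V_{r,N(r,e)}$ are uniformly positive, and $\supp\kappa$ is a compact subset of $(0,\infty)$. Variation of constants in \eqref{loew} gives
\[
F(0,z)=\alpha z+\beta+\frac1\pi\int\frac{\psi(\lambda)}{\lambda-z}\,d\lambda,\qquad \alpha>0,\ \beta\in\R .
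\]
By \eqref{flat}, $\psi$ lies between two positive multiples of $d\kappa/d\lambda$. Thus $\psi$ is bounded and nonzero, and $S=\{\psi>0\}$.

Near infinity $F(0,\cdot)$ is conformal and real on the real axis. So the image of the exterior of a large half-disc contains all points of $\C_+$ of large modulus. By injectivity, the image of the half-disc itself is bounded, and hence has finite area. Outside the half-disc, $\partial_zF-\alpha=O(|z|^{-2})$. Therefore
\[
\mathcal E(\psi,\psi)=\iint_{\C_+}|\partial_zF(0,z)-\alpha|^2<\infty .
\]

\emph{(ii) implies (i).} Let $\supp\psi\subset[a,b]$ with $a>0$. If no eigenvalue is prescribed, put $\lambda_0=0$ for the moment. Apply Lemma \ref{torsion} to $\psi(\lambda)(|\lambda-\lambda_0|-1/j)^+$ to obtain functions $v_j$. Set $v=\sum_j\eps_jv_j$, with $\eps_j>0$ so small that
\[
\sum_j\eps_j\le\frac12,\qquad \int\frac{v(\lambda)}{(\lambda-\lambda_0)^2}\,d\lambda<\infty .
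\]
Then $v\in L^1$ and $\{v>0\}=S$ a.e. The function
\[
f(z)=z+\frac1\pi\int\frac{v(\lambda)}{\lambda-z}\,d\lambda
\]
satisfies $\re f'\ge1/2$ on the convex set $\C_+$. So it is univalent.

We use Bauer's theorem \cite[Proposition 2.1 and Theorem 3.2]{B}. It states that a univalent map $z+\int(\lambda-z)^{-1}d\varrho$, with $\varrho$ a finite positive measure, is the value at $t=\varrho(\R)$ of the solution of
\[
\partial_tg=\partial_zg\int\frac{\tau_t(dx)}{x-z},\qquad g(0,z)=z,
\]
for some measurable family of probability measures $\tau_t$. Rescale time to $[0,T]$, let $U(s,\cdot)$ be the quantile function of the driving measure, and follow the characteristics. We get $f=f_0$, where for some $c_1>0$,
\begin{equation}\label{chain}
f_s(z)=z+c_1\int_s^T\!\!\int_0^1\frac{de\,dr}{U(r,e)-f_r(z)} .
\end{equation}

Each $f_s$ maps $\C_+$ into itself, and $|f_s(z)-z|\le c_1T/\im z$. So $(U(s,e)-f_s)^{-1}$ is the Cauchy transform of a probability measure $\eta_{s,e}$. By \eqref{chain} at $s=0$, $c_1\iint\eta_{s,e}\,de\,ds=\pi^{-1}v\,d\lambda$. Hence almost every $\eta_{s,e}$ is carried by $[a,b]$. It follows that $f_s$ and \eqref{chain} extend to $z=0$, and that
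\[
N(s,e):=U(s,e)-f_s(0)=\Big(\int\lambda^{-1}d\eta_{s,e}\Big)^{-1}\in[a,b]\quad\text{a.e.}
\]
Set $N=a$ on the exceptional null set. Take $d=0$, $E=[0,1]$ with Lebesgue measure, and
\[
D=\sqrt{c_1}/N,\qquad A=\tfrac12\int_0^1D^2de,\qquad B=Q=0,\qquad N_3=1 .
\]
Both assumptions hold for every $G\ge0$. By \eqref{chain}, the function $F(s,z)=f_s(z)-f_s(0)$ solves \eqref{loew}. By the first part of the proof, the absolutely continuous part of $\V$ is $\Lambda_S^\infty$. The measure $\rho$ has Cauchy transform $(G+f(0)-f(z))^{-1}$, and it remains to choose $G$.

To obtain the eigenvalue $\lambda_0$, take $G=f(\lambda_0+i0)-f(0)$. This number is real by the choice of $v$, and nonnegative because $\re f'\ge1/2$. By dominated convergence,
\[
\lim_{\eps\downarrow0}\frac{f(\lambda_0+i\eps)-f(\lambda_0+i0)}{i\eps}=1+\frac1\pi\int\frac{v(\lambda)\,d\lambda}{(\lambda-\lambda_0)^2}<\infty .
\]
So $\rho$ has an atom at $\lambda_0$. By Lemma \ref{atom} this is all of $\rho_{\rm s}$.

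To obtain no eigenvalue, choose $\lambda_1\in[a,b]$ at which $f(\lambda_1+i0)$ exists and is not real. Take $G=\re f(\lambda_1+i0)-f(0)>0$. An atom of $\rho$ at $\lambda$ would force $f(\lambda+i0)=\re f(\lambda_1+i0)$. Since $\re f'\ge1/2$, this gives $\lambda=\lambda_1$, a contradiction.
\end{proof}

\subsection{Examples}

\begin{exa}
Every nonempty open set with compact closure in $(0,\infty)$ occurs as $S$ in Theorem \ref{class}, and the eigenvalue may be placed inside it. Some sets of positive measure do not occur. Let $S\subset[1,2]$ be the Cantor set obtained by removing, at stage $j\ge1$, a middle interval of length $4^{-j}$ from each remaining interval. For $x\in S$,
\[
\int_{\R\setminus S}|x-y|^{-2}dy\ge\sum_j4^{-j}4^{j-1}=\infty .
\]
So a function in $H^{1/2}$ that vanishes off $S$ is zero.
\end{exa}

\begin{exa}
Let $n=1$, $A=B=Q=0$, $N=1$ and $G>0$, with no mean-field terms. Let $\int_ED^2d\nu$ be bounded away from zero, and put
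\[
\vartheta=\int_0^T\!\!\int_ED^2d\nu\,ds,\qquad \chi(z)=z^{-1}+\log z .
\]
Equation \eqref{loew} integrates to $\chi(F(0,z))=\chi(z)-\vartheta$. On $(0,\infty)$ the minimum of $\chi$ is $\chi(1)=1$. If $\chi(\lambda)>1+\vartheta$, the real solution starting from $\lambda>0$ never meets the pole $N=1$. If $\chi(\lambda)<1+\vartheta$, the value $F(0,\lambda+i0)$ cannot be real. Hence $S=(\lambda_-,\lambda_+)$, where $\lambda_\pm$ are the two positive roots of $\chi=1+\vartheta$.

For $G\ne1$, the eigenvalue is the root of $\chi(\lambda_0)=\chi(G)+\vartheta$ on the same side of $1$ as $G$. For $G=1$ there is no eigenvalue, because $\chi'(1)=0$ makes $\partial_zF$ infinite at $\lambda_\pm$. So a most expensive terminal state exists exactly when $G>1$, and a cheapest one exactly when $G<1$.
\end{exa}

\begin{exa}
The restrictions in Theorems \ref{main} and \ref{class} cannot simply be dropped. Take $n=1$ and $B=\hat B=0$.

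(a) \emph{Condition \eqref{flat}.} If $A=D=Q=0$, $N=1$ and there are no mean-field terms, then $V(\xi)=G|\E\xi|^2+\operatorname{Var}\xi$. The eigenvalue $1$ has infinite multiplicity.

(b) \emph{The condition $\bar N=0$.} Keep \eqref{flat} and let $\hat Q=G=0$, so that $\V=0\oplus\hat\D_0$. Let $\zeta$ be a bounded Borel function on $E$ with $\inf\zeta>\sup_s\|\V_{s,0}\|$. Put $\hat N(s,e)=-1/P(s,\zeta(e))$, with $P$ given by \eqref{res}. This weight is bounded and uniformly positive. The vector $(\V_{s,0}-\zeta(e))^{-1}\Theta_s1$ is an eigenvector of $\V_{s,\hat N(s,e)}$ with eigenvalue $\zeta(e)$. So $\V$ contains multiplication by $\zeta(e)$ on $L^2([0,T]\times E)$. For $E=[0,1]$ and a suitable $\zeta$, this is singular continuous spectrum of infinite multiplicity.

(c) \emph{Mean-field terms in Theorem \ref{class}.} Keep Assumption \ref{A2}, and let $\bar Q=q>0$ be the only barred coefficient. It adds $q\int_0^T|\E Y|^2ds$ to $V$. This form is compact, and it has infinite rank by \eqref{mean}. By the min-max principle, the number of eigenvalues above the essential spectrum tends to infinity with $q$. All of them are simple, by Theorem \ref{main}.
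\end{exa}

We have not determined whether $\rho_{\rm s}$ in Theorem \ref{main} can have a continuous part when $n\ge2$ or when mean-field terms are present.

\end{document}
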